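# Discriminative Feature Feedback with Random Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

In *Discriminative Feature Feedback* (DFF), a learner justifies each prediction by pointing to an earlier example, and a teacher answers each mistake with a feature that separates the two examples. Bar Oz, Lechner and Sabato (2026) characterized the deterministic worst-case mistake bound of a general teacher class. We ask which learning rates a teacher class can have when the examples are i.i.d.

We show that the sample complexity for expected error $\varepsilon$ is $O(\log(1/\varepsilon))$, infinite, or of an order between $1/\varepsilon$ and $\log(1/\varepsilon)/\varepsilon$, and we determine exactly which orders in this range occur. In particular, unlike in supervised learning, the logarithmic factor can be necessary for every algorithm. We then show that the optimal expected number of mistakes in $n$ rounds is $O(\log^2 n)$, $\Theta(\sqrt n)$ or $\Theta(n)$, and that the middle case requires three labels. A guarantee below $\sqrt n-2$ at a single horizon already implies $O(\log^2 n)$. Both the leading constant of this threshold and the order $\log^2 n$ are optimal.

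## 1. Introduction

This work concerns the statistical behavior of Discriminative Feature Feedback (Dasgupta et al., 2018), a protocol in which the learner and the teacher exchange explanations as well as labels. For instance, a learner may declare a mushroom edible and point to an edible mushroom that it saw before. If it is wrong, the teacher corrects it and names a feature, such as a ring on the stem, that the new mushroom has and the old one lacks.

Bar Oz et al. (2026) extended DFF to arbitrary *teacher classes*. They proved that the optimal deterministic mistake bound equals a combinatorial parameter, the DFF dimension, which is an analog of the Littlestone dimension. In supervised learning, random examples allow much more to be learned than adversarial ones, and the possible rates are few. A non-trivial binary class has sample complexity $\Theta(1/\varepsilon)$ and admits $O(\log n)$ expected mistakes, or it is not learnable at all (Haussler et al., 1994).

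Two rules of DFF suggest that its rates may be different. First, each arriving example yields at most one feature, for a comparison that is chosen before the label is known. An example therefore cannot be reused as freely as in supervised learning. Second, features are given only after mistakes, so a learner may profit from erring on purpose. We ask: *which learning rates can a teacher class have on i.i.d. examples?* To our knowledge, this question has not been posed before.

**Contributions.** We classify the sample complexities of DFF problems (Section 4). Apart from problems that are learned exponentially fast and problems that cannot be learned, the sample complexity has order $F(1/\varepsilon)$, where $F$ is non-decreasing, $F(t)\ge t$, and $F(t)/(t\log t)$ is non-increasing. Every such $F$ occurs (Theorem 1). If $d$ is the number of examples needed for error $1/4$, then the worst case is $\Theta(d\log(1/\varepsilon)/\varepsilon)$ (Theorem 2).

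We then count the mistakes made while learning (Section 5). We prove a trichotomy between $O(\log^2 n)$, $\Theta(\sqrt n)$ and $\Theta(n)$, and give conditions that determine the case (Theorem 3). In terms of $d$, the worst case is $\Theta(d\log^2(n/d))$ with two labels and $\Theta(\sqrt{dn})$ with three or more (Theorem 4). None of these results assumes that the DFF dimension, or any dimension of the labeling functions, is finite.

## 2. Related work

DFF was introduced by Dasgupta et al. (2018) for a specific component model. Dasgupta and Sabato (2020) and Sabato (2023) studied that model with exceptions, including on i.i.d. streams. The closest work is Bar Oz et al. (2026), whose framework we use. Their mistake bound also applies to i.i.d. examples, but it gives no guarantee when the DFF dimension is infinite. The idea of hiding shares of a secret in features, which we use in Appendix B, is theirs.

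For supervised learning, the optimal $1/\varepsilon$ dependence is due to Haussler et al. (1994) in expectation and to Hanneke (2016) with high probability. Hutton et al. (2026) study PAC learning with one query per example, where the query concerns the label. In DFF the label is always revealed.

Our upper bounds build on boosting by filtering (Schapire, 1990; Freund, 1995) and on exponential weights (Freund and Schapire, 1997). The upper bound in Theorem 2 is what smooth boosting (Barak et al., 2009) would lead one to expect. The new parts are the matching lower bound, the classification, and the control of mistakes during boosting. The sample-efficient boosters of Larsen and Ritzert (2022) and da Cunha et al. (2025) use each example in many calls to the weak learner, which DFF does not permit.

A trichotomy with a realizable $\sqrt n$ rate is known for adversarial apple tasting (Raman et al., 2024, following Helmbold et al., 2000), and Devale et al. (2026) classify the self-directed version. Those results are expressed through dimensions of a hypothesis class, whereas our arguments transform one algorithm into another. The condition that separates our first two mistake rates resembles local observability in partial monitoring (Bartók et al., 2014).

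## 3. Preliminaries

Let $\mathcal X$ be a domain and $\mathcal Y$ a finite label set. We identify a Boolean feature with the subset of $\mathcal X$ on which it holds. In our constructions, every subset is an available feature.

Following Bar Oz et al. (2026), a *teacher* is a pair $(\ell,\psi)$. Here $\ell:\mathcal X\to\mathcal Y$, and whenever $\ell(x)\ne\ell(\hat x)$, the feature $\psi(x,\hat x)$ contains $x$ and excludes $\hat x$. A *DFF problem* consists of a non-empty countable set $H$ of labeled examples, called the *history*, and a non-empty class $\mathcal T$ of teachers that agree with $H$.

In round $t$, the algorithm receives $x_t$ and selects a labeled example $(\hat x_t,\hat y_t)$ from the history or from an earlier round. Its *prediction* is $\hat y_t$ and its *explanation* is $\hat x_t$. If $\hat y_t\neq\ell(x_t)$, it makes a mistake and receives $\ell(x_t)$ and $\psi(x_t,\hat x_t)$. Thus it knows $\ell(x_t)$ after every round.

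Throughout, the teacher is fixed and unknown, and the examples are drawn independently from an unknown distribution $D$. To avoid questions of measurability, distributions have countable support. Algorithms may be randomized and may know the horizon. The *error* of $g:\mathcal X\to\mathcal Y$ is $D(g\ne\ell)$.

**Definition 1 (Sample complexity).** An $(s,\varepsilon)$-*learner* plays $s$ rounds and outputs a hypothesis $g$ with $\mathbb E\,D(g\neq\ell)\le\varepsilon$, for every teacher in $\mathcal T$ and every $D$. The hypothesis may use only labels that appear in the history or in the run. Let $N(\varepsilon)$ be the least $s\ge1$ for which such a learner exists, or $\infty$ if there is none. We write $d:=N(1/4)$.

Let $M_n$ be the minimax expected number of mistakes in $n$ rounds, where the maximum is over teachers and distributions. An algorithm with at most $M$ expected mistakes gives an $(n,M/n)$-learner: fix its random seed and output its prediction function at a uniformly random round. We will also use the inequality

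$$p\cdot\Pr[\mathrm{Bin}(n,p)<J]\le \frac{J}{n+1},\tag{1}$$

which follows by summing $p\Pr[\mathrm{Bin}(n,p)=i]=\frac{i+1}{n+1}\Pr[\mathrm{Bin}(n+1,p)=i+1]$ over $i<J$.

## 4. The sample complexity of DFF

**Definition 2 (Admissible function).** A function $F:[2,\infty)\to\mathbb R$ is *admissible* if it is non-decreasing, $F(t)\geq t$ for all $t$, and $F(t)/(t\log t)$ is non-increasing.

For example, $t(\log_2 t)^a$ is admissible for every $a\in[0,1]$.

**Theorem 1.** *For every DFF problem, exactly one of the following holds.*

1. *$N(\varepsilon)=O(\log(1/\varepsilon))$ as $\varepsilon\to0$.*
2. *$N(\varepsilon)=\Theta(F(1/\varepsilon))$ as $\varepsilon\to0$, for some admissible $F$.*
3. *$N(\varepsilon)=\infty$ for every $\varepsilon<1/2$.*

*Conversely, for every admissible $F$ there is a problem with two labels and $N(\varepsilon)=\Theta(F(1/\varepsilon))$.*

The proof is given in Appendix B. Its main ingredient is a boosting procedure that makes fewer calls to a learner when that learner is already accurate. The construction for a general $F$ uses an infinite history. The slowest rate occurs even with a history of two examples, as the next example shows.

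**Example 1 (Tournament teachers).** The domain consists of $B$ disjoint copies of $\mathbb N$, called *blocks*, and two history examples $a_0,a_1$ with labels $0,1$. A teacher chooses any binary labeling of the blocks, and for each $x$ a tournament $\to_x$ on the domain. If $x$ lies in a block, $\ell(x)=1$ and $\ell(z)=0$, then

$$\psi(x,z)=\{x\}\cup\{w<x\text{ in the block of }x:\ \ell(w)=1\text{ or }z\to_x w\}.$$

In all other cases $\psi(x,z)=\{x\}$.

An informative feature retains the positive points below $x$. For a random $z$, it discards on average at least half of the negative mass in the block. If the positive points have mass $\varepsilon$, about $\log(1/\varepsilon)$ such features may be needed to isolate them. Each feature requires a new positive arrival, which takes about $1/\varepsilon$ rounds.

**Theorem 2.** *The following hold for $\varepsilon\le1/9$, with universal constants.*

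1. *Every problem with $d<\infty$ has $N(\varepsilon)=O(d\log(1/\varepsilon)/\varepsilon)$.*
2. *Example 1 has $d\le2^{13}B$ and $N(\varepsilon)=\Omega(B\log(1/\varepsilon)/\varepsilon)$.*

The first part is proved in Appendix A and the second in Appendix D.

## 5. The number of mistakes on random examples

A small sample complexity does not by itself imply few mistakes, because a learner may have to make poor predictions in order to obtain useful features.

**Example 2 (Erring on purpose).** The domain consists of $B$ blocks and three history examples $a_0,a_1,a_2$ with labels $0,1,2$. A teacher chooses any labeling of the blocks by $0$ and $1$. If $x$ lies in a block and $\ell(x)=1$, then $\psi(x,a_2)$ is the set of all points with label $1$ in that block. Every other feature is $\{x\}$.

Here the only informative prediction is $2$, which the learner knows to be wrong. The next theorem shows that the resulting $\sqrt n$ rate is the only one between the polylogarithmic and the linear regimes.

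**Theorem 3.** *For every DFF problem, exactly one of the following holds.*

1. *$M_n=O(\log^2n)$.*
2. *$M_n\ge\sqrt n-2$ for all $n$, and $M_n=O(\sqrt n)$.*
3. *$M_n\geq n/2$ for all $n$.*

*The third case holds if and only if $d=\infty$. The second case does not occur with two labels.*

**Theorem 4.** *The following hold with universal constants.*

1. *If $n\geq2d$, then $M_n=O(\sqrt{dn})$. With two labels, $M_n=O(d\log^2(n/d))$.*
2. *Example 1 has $M_n=\Omega(B\log^2(n/B))$ for $n\ge2B$.*
3. *Example 2 has $d\leq 2B$ and $M_n\ge\sqrt{Bn}/4$ for $n\ge B$. For $B=1$, it has $M_n=(1+o(1))\sqrt n$.*

In particular, both examples have an infinite DFF dimension. Parts 2 and 3 are proved in Appendix D.

The first two cases of Theorem 3 are separated by the ability to locate the errors of a given hypothesis from restricted feedback.

**Definition 3 (Detector).** An $(s,\gamma)$-*detector*, where $0<\gamma\le 1/2$, receives an arbitrary $h:\mathcal X\to\mathcal Y$ and plays $s$ rounds. It sees every label, but the feature is withheld whenever $h(x_t)$, $\hat y_t$ and $\ell(x_t)$ are three distinct labels. It outputs a set $G$ such that, for every teacher, $D$ and $h$,

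$$\mathbb E\,D\big(G\,\triangle\,\{h\ne\ell\}\big)\le\tfrac12-\gamma.$$

The following two lemmas are proved in Appendix C.

**Lemma 1.** *If $n\ge2d$, then $M_n=O(\sqrt{dn})$.*

**Lemma 2.** *If an $(s,\gamma)$-detector exists and $n\ge2d$, then $M_n\le C_\gamma(s+d)\log^2(n/d)$, where $C_\gamma$ depends only on $\gamma$.*

The gap below $\sqrt n$ comes from the next lemma. Suppose that the errors of $h$ have mass $1/\sqrt n$. Following $h$ costs $\sqrt n$ mistakes, and so does departing from $h$ blindly until one of its errors is hit. An algorithm that does better must know something about the location of these errors before it first departs from $h$ on one of them.

**Lemma 3.** *If $M_n<\sqrt n-2$ for some $n$, then a detector exists.*

**Proof.** Let $\mathcal A$ make at most $M$ expected mistakes in $n$ rounds, where $\rho:=\sqrt n-2-M>0$. Given $h$, let $E=\{h\ne\ell\}$. Draw the random seed of $\mathcal A$ in advance, and let $C_t$ be the set of points on which its prediction in round $t$ would differ from $h$. Let $\tau$ be the first round with $x_\tau\in E\cap C_\tau$, or $\infty$ if there is none. No feature is withheld before round $\tau$.

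The detector picks $t$ uniformly from $\{1,\dots,n\}$ and runs $\mathcal A$ for $t-1$ rounds, stopping if round $\tau$ occurs. It sets $C=C_t$ if $\tau\ge t$, and $C=\emptyset$ otherwise. It then observes one more example $x'$. Of the two cells $C$ and $\mathcal X\setminus C$, the one containing $x'$ is included in $G$ if and only if $x'\in E$. The other is included with probability $1/2$.

Let $\sigma$ equal $1$ on $E$ and $-1$ elsewhere. Put $a=\int_C\sigma\,dD$ and $b=\int_{\mathcal X\setminus C}\sigma\,dD$. Given $C$, the expected correlation between $\sigma$ and the $\pm1$ indicator of $G$ is $a^2+b^2$. Therefore

$$\mathbb E\,D(G\triangle E)=\tfrac12-\tfrac12\mathbb E[a^2+b^2].\tag{2}$$

Since $a+b=2D(E)-1$, we have $a^2+b^2\ge1/8$ whenever $D(E)\notin[1/4,3/4]$. Assume from now on that $D(E)\in[1/4,3/4]$.

Let $P_1$ and $P_0$ be $D$ conditioned on $E$ and on its complement. Put $\Delta=P_1(C)-P_0(C)$ and $u=P_1(C)+P_0(C)\in[0,2]$. Substituting the definitions gives $\Delta=(2-u)a-ub$, so $\Delta^2\le4(a^2+b^2)$. It remains to lower-bound $\mathbb E\Delta^2$.

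Let $\eta=n^{-1/2}$, and run $\mathcal A$ on $D'=\eta P_1+(1-\eta)P_0$. For this run, define

$$S_i=\sum_{t=1}^n\mathbb E\big[\mathbf 1\{\tau\ge t\}P_i(C_t)\big],\qquad p=\Pr[\tau\le n]=\eta S_1.$$

In round $t$, the algorithm errs on both $C_t\setminus E$ and $E\setminus C_t$. Counting only rounds $t\le\tau$, and using $\Pr[\tau\geq t]\geq 1-p$ and $\eta np=S_1$, we get

$$M\ge(1-\eta)S_0+\eta n(1-p)-p=S_0-S_1+\sqrt n-\eta S_0-p.$$

Counting only the mistakes on $C_t\setminus E$ gives $(1-\eta)S_0\le M$, so $\eta S_0\le M/(\sqrt n-1)\le1$. Hence $S_1-S_0\ge\rho$, that is, $\mathbb E_{D'}\Delta\ge\rho/n$.

Finally, $D\ge D'/4$ pointwise, and $\Delta$ depends on at most $n$ examples. Thus $\mathbb E_D\Delta^2\ge4^{-n}\rho^2/n^2$. By (2), we have an $(n,\gamma)$-detector with $\gamma=4^{-n}\rho^2/(8n^2)$. ∎

**Proof of Theorem 3 and of Theorem 4(1).** If $M_n<n/2$ for some $n$, then there is a learner with error below $1/2$, and Theorem 1 gives $d<\infty$. So $d=\infty$ implies the third case.

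Suppose that $d<\infty$. If a detector exists, Lemma 2 gives the first case. If none exists, Lemmas 1 and 3 give the second. The three cases are mutually exclusive.

With two labels, no feature is ever withheld. Running a $(d,1/4)$-learner and returning $G=\{g\neq h\}$ is then a $(d,1/4)$-detector, since $G\triangle\{h\neq\ell\}=\{g\neq\ell\}$. The quantitative bounds follow from Lemmas 1 and 2. ∎

## 6. Conclusion

On random examples, DFF has a continuum of sample complexities between $1/\varepsilon$ and $\log(1/\varepsilon)/\varepsilon$, while its cumulative mistakes fall into three widely separated regimes. The logarithmic factor comes from receiving only one feature per example. The $\sqrt n$ regime comes from receiving features only after mistakes.

Several questions remain. The parameter $d$ is defined through algorithms, and we do not know a shattering condition that characterizes it. We also do not know which admissible functions occur with a finite history, or exactly which mistake rates occur below $\log^2n$.

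## References

- O. Bar Oz, T. Lechner and S. Sabato. Discriminative feature feedback with general teacher classes. *ALT*, 2026. arXiv:2510.07245.
- B. Barak, M. Hardt and S. Kale. The uniform hardcore lemma via approximate Bregman projections. *SODA*, 2009.
- G. Bartók, D. Foster, D. Pál, A. Rakhlin and C. Szepesvári. Partial monitoring: classification, regret bounds, and algorithms. *Mathematics of Operations Research*, 2014.
- M. T. Chao. A general purpose unequal probability sampling plan. *Biometrika*, 1982.
- A. da Cunha, K. G. Larsen and M. Ritzert. Boosting, voting classifiers and randomized sample compression schemes. *ALT*, 2025.
- S. Dasgupta, A. Dey, N. Roberts and S. Sabato. Learning from discriminative feature feedback. *NeurIPS*, 2018.
- S. Dasgupta and S. Sabato. Robust learning from discriminative feature feedback. *AISTATS*, 2020.
- T. Devale, R. Phillips and A. Ramaswami. Self-directed apple tasting. arXiv:2611.06677, 2026.
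- Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 1995.
- Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 1997.
- S. Hanneke. The optimal sample complexity of PAC learning. *JMLR*, 2016.
- D. Haussler, N. Littlestone and M. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 1994.
- D. Helmbold, N. Littlestone and P. Long. Apple tasting. *Information and Computation*, 2000.
- C. Hutton, A. Melrod and H. Shao. PAC learning with query feedback. arXiv:2610.24332, 2026.
- K. G. Larsen and M. Ritzert. Optimal weak to strong learning. *NeurIPS*, 2022.
- V. Raman, U. Subedi, A. Raman and A. Tewari. Apple tasting: combinatorial dimensions and minimax rates. *COLT*, 2024.
- S. Sabato. Improved robust algorithms for learning with discriminative feature feedback. *AISTATS*, 2023.
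- R. Schapire. The strength of weak learnability. *Machine Learning*, 1990.

## Appendix A. Boosting a DFF learner

### A.1 Simulating a learner on a different distribution

Let $\mathcal B$ be a learner or a detector, with its random seed drawn in advance. We serve each round of $\mathcal B$ by a *batch* of $m$ real rounds. The *proposal* for an example $x$ is the response that $\mathcal B$ would give to $x$ after its current simulated transcript.

At the end of the batch, we select one example, using only the examples, their labels and fresh randomness. This example, its proposal and its feedback are appended to the simulated transcript. Proposals are legal responses, since they cite only the history and earlier selected examples.

Suppose that the selected example has law $Q$, and that its proposal was actually played whenever $\mathcal B$ is entitled to a feature. Then the simulation is distributed exactly as a run of $\mathcal B$ on $Q$ with the true teacher. We use two selection rules.

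The *first-hit rule* for a set $A$ selects the first example in $A$, or the first example of the batch if there is none. Since $1-(1-p)^m\ge mp/(1+mp)$, its law $Q$ satisfies

$$D(A\cap S)\le\big(D(A)+1/m\big)\,Q(S)\quad\text{for every }S.\tag{3}$$

The *weighted rule* for a positive function $w$ selects $x_i$ with probability $w(x_i)/\sum_{j\le m}w(x_j)$.

### A.2 The boosting lemmas

**Lemma 4.** *Let $f$ be a function on $\mathcal X$, and let $m\ge2$ and $\lambda>0$. Let $g_1,\dots,g_k$ be random functions, and put $c_j(x)=|\{i<j:g_i(x)\ne f(x)\}|$. Let $Q_j$ be the law of the weighted rule for $e^{\lambda c_j}$. Suppose that $\mathbb E[Q_j(g_j\ne f)\mid g_1,\dots,g_{j-1}]\le\alpha$ for all $j$, and set*

$$b=\frac{2\ln m+k\ln(1+(e^\lambda-1)\alpha)}{\lambda}.$$

*Then, for every $\theta>b$,*

$$\mathbb E\,D(c_{k+1}\ge\theta)\le\frac1m\Big(1+\ln\frac{\theta}{\theta-b}\Big).$$

*In particular, let $\alpha=\frac12-\gamma$, $\lambda=\gamma$ and $k=\lceil6\gamma^{-2}\ln m\rceil$. Then the plurality vote of $g_1,\dots,g_k$ differs from $f$ on expected mass at most $\kappa/m$, where $\kappa=1+\ln(1/\gamma)$.*

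**Proof.** Fix $g_1,\dots,g_k$, and let $e_j=Q_j(g_j\ne f)$. For a fresh batch $x\sim D^m$, put

$$\Gamma_j=\mathbb E_x\ln\sum_{i\le m}e^{\lambda c_j(x_i)}.$$

Then $\Gamma_1=\ln m$, and Jensen's inequality gives $\Gamma_{j+1}-\Gamma_j\le\ln(1+(e^\lambda-1)e_j)$.

The product $\prod_j(1+(e^\lambda-1)e_j)$ has expectation at most $(1+(e^\lambda-1)\alpha)^k$. By Markov's inequality, $\Gamma_{k+1}\le\lambda b$ with probability at least $1-1/m$.

On this event, $\mathbb E_x\max_ic_{k+1}(x_i)\le b$. So $p=D(c_{k+1}\geq\theta)$ satisfies $1-(1-p)^m\le b/\theta$, and hence $p\le\frac1m\ln\frac\theta{\theta-b}$. The complementary event contributes at most $1/m$.

For the last claim, Hoeffding's lemma gives $\ln(1+(e^\gamma-1)\alpha)\le\gamma\alpha+\gamma^2/8$, so $b\le k(1-\gamma)/2$. Take $\theta=k/2$. ∎

**Proof of Theorem 2(1).** Given an $(s,\frac12-\gamma)$-learner, obtain $g_j$ by simulating it on $Q_j$ with $f=\ell$, playing every proposal. Lemma 4 gives a $(ksm,\kappa/m)$-learner. Take $s=d$, $\gamma=1/4$ and $m=\lceil\kappa/\varepsilon\rceil$. ∎

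The same argument shows that if $N(\varepsilon)$ is finite for one $\varepsilon<1/2$, then it is finite for all $\varepsilon>0$. The next lemma gives a sharper relation between two levels of accuracy.

**Lemma 5.** *There is a universal $C$ such that, for all $0<\varepsilon\le\delta\le3^{-16}$,*

$$\frac{\varepsilon N(\varepsilon)}{\log(1/\varepsilon)}\le C\,\frac{\delta N(\delta)}{\log(1/\delta)}.$$

**Proof.** We may assume that $N(\delta)<\infty$. Let $m=\lceil24\delta/\varepsilon\rceil$, $\lambda=\ln(1/\delta)$ and $k=4\lceil8\ln m/\lambda\rceil$. Use the notation of Lemma 4 with $f=\ell$, and put $A_j=\{c_j\ge k/4\}$.

Obtain $g_j$ by simulating an $(N(\delta),\delta)$-learner, playing every proposal. In each batch, a fair coin chooses between the weighted rule for $e^{\lambda c_j}$ and the first-hit rule for $A_j$. Given the earlier hypotheses, the expected error of $g_j$ under each of these two laws is at most $2\delta$.

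Lemma 4 applies with $\alpha=2\delta$ and $b\le(2\ln m+k\ln3)/\lambda\le k/8$. Taking $\theta=k/4$ gives $\mathbb E\,D(A_j)\le\mathbb E\,D(A_{k+1})\le2/m$. By (3),

$$\mathbb E\,D(A_j\cap\{g_j\neq\ell\})\le6\delta/m.$$

If the plurality vote errs on $x$, then $c_{k+1}(x)\geq k/2$, so $x\in A_j\cap\{g_j\ne\ell\}$ for at least $k/4$ indices $j$. The expected error of the vote is thus at most $24\delta/m\le\varepsilon$.

The number of rounds is $kmN(\delta)$, where $m\le25\delta/\varepsilon$ and $k=O(\log(1/\varepsilon)/\log(1/\delta))$. ∎

## Appendix B. Proof of Theorem 1: the possible sample complexities

### B.1 Only the three cases occur

The cases are mutually exclusive. Suppose that the third fails, so that $N$ is finite everywhere.

Assume first that some $(s,\delta)$-learner satisfies $e(s+1)\delta<1/2$. Fix $D$ and a point $w$, and let $p=1/(s+1)$. Consider the mixture that outputs $w$ with probability $p$ and otherwise draws from $D$. With probability $(1-p)^s\geq1/e$, all $s$ examples come from $D$. Applying the learner's guarantee to this mixture shows that its output $g$ on $D$ satisfies

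$$\Pr[g(w)\neq\ell(w)]\le e(s+1)\delta<1/2.$$

This holds for every $w$. By Hoeffding's inequality, the plurality vote of $k$ independent runs has expected error $e^{-\Omega(k)}$, which is the first case.

Otherwise, $N(\varepsilon)\ge1/(2e\varepsilon)-1$ for all $\varepsilon$. For $t\ge2$, define

$$F_0(t)=\inf_{t'\ge3^{16}}N(1/t')\max\Big\{1,\frac{t\log t}{t'\log t'}\Big\}.$$

Each term is non-decreasing in $t$, and its ratio to $t\log t$ is non-increasing. The infimum inherits both properties.

For $t\geq3^{16}$, we have $N(1/t)/C\le F_0(t)\le N(1/t)$, where we take $C\ge 1$. The lower bound uses Lemma 5 for $t'\le t$ and the monotonicity of $N$ for $t'\ge t$. Since also $F_0\geq1$, there is a $c>0$ with $F_0(t)\ge ct$ for all $t\ge2$. Hence $F_0/c$ is admissible, which is the second case.

### B.2 A lower-bound principle

Our lower bounds use a uniform $D$ on a large finite set, and a random teacher that labels its points $1$ independently with probability $\eta$. As the set grows, the examples and the test point $w$ are distinct with probability $1-o(1)$. We let its size tend to infinity and omit this term.

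Condition on the learner's seed, the examples, $w$, and all of the teacher's randomness except $\ell(w)$ and some independent variables associated with $w$. Suppose that $\ell(w)=1$ then determines the transcript, and that with $\ell(w)=0$ the same transcript has probability at least $\rho$. Whatever the learner predicts after this transcript, its conditional probability of erring on $w$ is at least

$$\min\{\eta,(1-\eta)\rho\}.\tag{4}$$

### B.3 Every admissible function occurs

**Construction.** Let $F$ be admissible. For integers $v\ge1$, put

$$r_v=F(2^v)/2^v,\qquad n_v=\lceil F(2^v)\rceil,\qquad K_v=\lceil2^{v/r_v}\rceil.$$

Then $r_v\geq1$, and both $n_v$ and $v/r_v$ are non-decreasing. Also $F(2t)\le4F(t)$.

The domain consists of the sets $X_v=\{v\}\times\mathbb N$ and the history. The history contains examples $a_i$ with label $0$ and $b_{i,y}$ with label $y$, for $i\ge1$ and $y\in\{0,1\}$. Let $I_v=\{a_1,\dots,a_{2n_vK_v}\}$. A teacher chooses:

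- an index $v$ and a finite set $S\subseteq X_v$;
- *shares* $S_1,\dots,S_{n_v}\subseteq X_v$ whose symmetric difference is $S$, with $S_i=\emptyset$ for $i>n_v$;
- a set $U(w)\subseteq I_v$ of size $2n_v$ for each $w\in X_v$.

Outside the history, the label is $1$ exactly on $S$. For pairs with different labels, the features are

$$\psi(x,\hat x)=\begin{cases}S\cup\{w\in X_v:\hat x\in U(w)\}&x\in S,\ \hat x\in I_v,\\ \{x\}\cup S_i&\hat x=b_{i,y},\\ \{x\}&\text{otherwise.}\end{cases}$$

**Upper bound.** Fix an integer $u\ge1$ and let $J=\lceil r_u\rceil$. The learner has two stages.

For $8n_u$ rounds, it predicts a uniformly random $y$ with explanation $b_{i,y}$, starting from $i=1$ and increasing $i$ after each mistake. By Hoeffding's inequality, it obtains the first $n_u$ share features except with probability $2^{-u}$.

For $J2^u$ further rounds, it answers each example in $X_{v'}$ with a uniformly random explanation from $I_{v'}$. If fewer than $J$ of these rounds have an example in $S$, it outputs $0$ outside the history. By (1), this contributes at most $2^{-u}$ to the expected error. Otherwise it knows $v$, and there are two cases.

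- If $v\le u$, the symmetric difference of the share features agrees with $S$ at every point not observed in the first stage. The labels of observed points are known, so the learner recovers $S$.
- If $v>u$, it outputs the intersection of the first $J$ second-stage features for examples in $S$. This set contains $S$, and it contains any other given point with probability at most $K_v^{-J}\le2^{-Jv/r_v}\le2^{-u}$.

History examples always receive their known labels. Thus $N(3\cdot2^{-u})=O(F(2^u))$.

**Lower bound.** Fix $v$, and put $c=2r_1+1$ and $\eta=2^{-v-1}$. Since $v/r_v\geq1/r_1$, we have $2K_v\le2^{cv/r_v}$. Use the random labels of Section B.2 on a finite subset of $X_v$. Choose the sets $U(w)$ independently and uniformly. Choose the shares as uniform subsets of the support, subject to having symmetric difference $S$.

Let $n\le F(2^v)/c$, so that $n<n_v$. In $n$ rounds the learner sees fewer than $n_v$ shares. We may therefore replace the shares by independent uniform sets without changing the joint law of the transcript and the labels.

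By Markov's inequality, with probability at least $1/2$ the sample contains at most $r_v/c$ positive examples. On this event, at most $r_v/c$ features depend on $\ell(w)$. Changing $\ell(w)$ from $1$ to $0$ preserves the transcript if $U(w)$ contains the explanations for all of these features. This has probability at least

$$(2K_v)^{-r_v/c}\ge2^{-v}.$$

By (4), the expected error is at least $\eta/2$. Hence $N(\varepsilon)>F(2^v)/c$ for every $\varepsilon<2^{-v-2}$.

Together with $F(2t)\le4F(t)$, the two bounds give $N(\varepsilon)=\Theta(F(1/\varepsilon))$. ∎

## Appendix C. Proofs of Lemmas 1 and 2: mistake upper bounds

Both algorithms work in phases. Let $h_0$ be a constant hypothesis with a label from $H$. Phase $i$ uses batches of size $m=2^i$ and turns $h=h_{i-1}$ into $h_i$. Write $E=\{h\neq\ell\}$ and $\varepsilon_i=\mathbb E\,D(h_i\ne\ell)$.

Whenever no proposal is played, the algorithm predicts $h(x)$. This is legal because $h$ uses only observed labels. We analyze the phases on an infinite stream, since stopping after $n$ rounds can only reduce the number of mistakes.

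### C.1 Proof of Lemma 1

Let $\eta_j=1/(16j^2)$ and $s_j=N(\eta_j)$. By Theorem 2(1), $s_j=O(dj^3)$.

Phase $i$ builds hypotheses $g_1,\dots,g_i$ and regions $R_0=\mathcal X$ and $R_j=R_{j-1}\cap\{g_j\ne h\}$. To obtain $g_j$, simulate an $(s_j,\eta_j)$-learner. Play its proposal on the first example of each batch and on every example in $R_{j-1}$. A fair coin chooses between the first-hit rules for $R_{j-1}\cap E$ and for $R_{j-1}\setminus E$. The selected proposal has therefore always been played. At the end of the phase, set $h_i=g_i$ on $R_i$ and $h_i=h$ elsewhere.

**Error.** For either of the two sets $A$ above, (3) gives

$$\mathbb E\,D(A\cap\{g_j\ne\ell\})\le2\eta_j\big(\mathbb E\,D(A)+1/m\big).$$

Let $\nu_j=\mathbb E\,D(R_j\setminus E)$. Outside $E$, disagreeing with $h$ is the same as erring. Hence $\nu_j\le(\nu_{j-1}+1/m)/8$, and so $\nu_j\le2^{-j}+1/m$.

An error of $h_i$ outside $E$ lies in $R_i\setminus E$. An error inside $E$ lies in $R_{j-1}\cap E\cap\{g_j\ne\ell\}$ for some $j$: take the step at which the point leaves the region, or $j=i$ if it never does. Since $\sum_j2\eta_j\le1/4$,

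$$\varepsilon_i\le\frac2m+\frac14\Big(\varepsilon_{i-1}+\frac1m\Big).$$

By induction, $\varepsilon_i\le5\cdot2^{-i}$.

**Mistakes.** In step $j$, a mistake can occur only on the first example of a batch, on $E$, or on $R_{j-1}\setminus E$. The expected number per batch is at most

$$1+m(\varepsilon_{i-1}+\nu_{j-1})\le12+m2^{1-j}.$$

Phase $i$ therefore costs $\sum_{j\le i}O(dj^3)(12+m2^{1-j})=O(d2^i)$ mistakes. Run $I=\lceil\frac12\log_2(n/d)\rceil$ phases and then follow $h_I$. The total is $O(d2^I+n2^{-I})=O(\sqrt{dn})$. ∎

### C.2 Proof of Lemma 2

Each phase has two stages.

**Locating the errors.** Apply Lemma 4 with $f=\mathbf 1_E$, $\lambda=\gamma$ and $k=\lceil6\gamma^{-2}\ln m\rceil$. Obtain each $g_j$ by simulating the detector, with input $h$, on $Q_j$. The majority vote is a set $G$ with $\mathbb E\,D(G\triangle E)\le\kappa/m$.

To carry out this simulation with few mistakes, we use weighted reservoir sampling (Chao, 1982). Let $w=e^{\gamma c_j}$. At position $r$ of a batch, draw a uniform $U_r\in[0,1]$ before predicting. Call the position *marked* if

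$$U_r\le\frac{w(x_r)}{w(x_1)+\dots+w(x_r)}.$$

By a telescoping product, the last marked position is $r$ with conditional probability $w(x_r)/\sum_{t\le m}w(x_t)$. By exchangeability, this position is uniform and is independent of the example at it, which has law $Q_j$. Exchangeability also shows that position $r$ is marked with probability $1/r$.

Select the last marked example if it lies in the second half of the batch. Otherwise, discard the batch and repeat. The selected example still has law $Q_j$, and the expected number of batches per selection is $2$.

Proposals are played only in the second half, and only in the following two cases:

- The proposed label equals $h(x_r)$.
- The position would be marked if the true label were $h(x_r)$.

Both conditions can be checked before predicting. If the detector is entitled to a feature for the selected example, then $h(x_r)$ equals the proposed label or the true label. In either case the proposal was played, so the simulation is valid.

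A mistake outside $E$ can occur only at a marked position in the second half. Given $h$, a batch thus has at most $mD(E)+\sum_{r>m/2}1/r\le mD(E)+1$ expected mistakes. Whether a batch is started depends only on earlier batches. Hence this stage costs at most $2ks(m\varepsilon_{i-1}+1)$ mistakes in expectation.

**Correcting the errors.** Simulate a $(d,1/4)$-learner with the first-hit rule for $G$, playing proposals on $G$ and on the first example of each batch. Let $h_i$ equal its output on $G$ and equal $h$ elsewhere. This stage costs at most $d(1+m\varepsilon_{i-1}+\kappa)$ expected mistakes. By (3),

$$\varepsilon_i\le\frac\kappa m+\frac14\Big(\varepsilon_{i-1}+\frac{\kappa+1}m\Big).$$

Since $\kappa\geq1$, induction gives $\varepsilon_i\le3\kappa2^{-i}$.

Phase $i$ therefore costs $O_\gamma(si+d)$ mistakes. Run $I=\lceil\log_2(n/d)\rceil$ phases and then follow $h_I$, which costs at most $3\kappa d$ further expected mistakes. The total is $O_\gamma((s+d)\log^2(n/d))$. ∎

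## Appendix D. Analysis of Examples 1 and 2

### D.1 Example 1 has $d\le2^{13}B$

Let $m=4096B$. During the first $m$ rounds, record the first $256$ negative examples $z_1,\dots,z_{256}$ of each block, counting repetitions. During the next $m$ rounds, predict $0$ on each block with explanation $z_i$, increasing that block's index $i$ after each mistake. This gives the features $\psi(x_i,z_i)$ for its first $256$ positive examples $x_i$ in this stage.

If a block had too few negative examples, output $1$ on it. Otherwise, if it had too few positive examples, output $0$ on it. By (1), these cases contribute at most $512B/(m+1)\le1/8$ to the expected error.

On every other block, output the intersection of the features of the $16$ largest $x_i$. A positive test point is excluded only if fewer than $16$ of the $x_i$ are at least as large. By exchangeability, this has probability at most $16/257$.

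For negative test points, let $P$ be the law of a negative example in the block. Condition on the $x_i$, and put $q_i(w)=P\{z:z\to_{x_i}w\}$. The tournament property gives $\int_A(1-q_i)\,dP\ge P(A)^2/2$ for every set $A$. Taking $A=\{q_i\ge t\}$ yields $P(q_i\ge t)\le2(1-t)$. Hence

$$\int q_i^{16}\,dP\le\int_0^1 32\,t^{15}(1-t)\,dt=\frac2{17}.$$

The $z_i$ are independent with law $P$. By Hölder's inequality, a negative test point lies in all $16$ features with probability at most $2/17$. The total expected error is at most $1/8+2/17<1/4$.

### D.2 Lower bounds for Example 1

Let $D$ be uniform on the first $L$ points of all blocks, with $L\to\infty$. Use the random labels of Section B.2 with $\eta\le1/3$, and orient all edges of all tournaments independently and uniformly. Put $\Lambda=\log_2((1-\eta)/\eta)$.

Consider a test point $w$ after at most $t$ rounds. Let $r$ count the earlier positive examples that lie above $w$ in its block. Condition on everything except $\ell(w)$ and the edges incident to $w$. Changing $\ell(w)$ from $1$ to $0$ preserves the transcript if $r$ specified edges, in distinct tournaments, point toward $w$. So (4) applies with $\rho=2^{-r}$, and the conditional error is at least $\eta$ when $r\le\Lambda$.

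If a fraction $u$ of the block's support lies above $w$, then $\mathbb E[r\mid w]\le t\eta u/B$. By Markov's inequality, $r\le\Lambda$ with probability at least $1/2$ whenever $u\le\Lambda B/(2t\eta)$. Since $u$ is uniform in the limit, the expected error is at least

$$\frac12\min\Big\{\eta,\frac{\Lambda B}{2t}\Big\}.\tag{5}$$

Taking $\eta=3\varepsilon$ gives $N(\varepsilon)\ge\Lambda B/(4\varepsilon)$. Together with Section D.1, this proves Theorem 2(2).

For Theorem 4(2), take $\eta=\frac13\sqrt{B/n}$, so that $\Lambda=\Theta(\log(n/B))$. Let $t_0=\Lambda B/(2\eta)=\frac32\Lambda\sqrt{nB}$. The same random teacher and distribution are used for every $t$, so we may sum (5):

$$M_n\ge\frac{\Lambda B}4\sum_{t=1}^n\frac1{t+t_0}\ge\frac{\Lambda B}4\ln\Big(1+\frac n{1+t_0}\Big).$$

Since $n/(1+t_0)=\Omega((n/B)^{1/4})$, this is $\Omega(B\log^2(n/B))$. ∎

### D.3 Proof of Theorem 4(3)

Call a block *revealed* once its informative feature has been received.

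**Sample complexity.** Predict $2$ for $2B$ rounds, and output $0$ on the unrevealed blocks. A block whose positive points have mass $p$ contributes $p(1-p)^{2B}\le1/(2eB)$ to the expected error. Hence $d\le2B$.

**Lower bound.** Use the distribution and random labels of Section D.2, now with $\eta=\frac12\sqrt{B/n}$. Let $R$ be the expected number of blocks revealed by the end.

Each prediction of $2$ on an unrevealed block is a mistake, and it reveals the block with probability $\eta$. So the expected number of mistakes is at least $R/\eta$. Also, each example falls in an unrevealed block with probability at least $1-R/B$, and then every prediction errs with probability at least $\eta$. Distinguishing $R\geq B/2$ from $R<B/2$ gives

$$M_n\ge\min\{B/(2\eta),\ \eta n/2\}=\sqrt{Bn}/4.$$

Theorem 3 now implies $M_n\ge\sqrt n-2$.

**Upper bound for $B=1$.** Let $b=\lceil\sqrt n\rceil$ and $r=\lceil n^{1/4}\rceil$. Answer history examples correctly, and predict $0$ on the block until $r$ mistakes have occurred. If this happens within $rb$ rounds, predict $2$ on the block until it is revealed, after which no mistakes are made. Otherwise, keep predicting $0$.

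Let $p$ be the mass of the positive points in the block. We may assume that $p>0$. Put $v=pb$ and $Z\sim\mathrm{Bin}(rb,p)$. The expected number of mistakes is at most

$$r+b\Big(\frac{\Pr[Z\ge r]}v+v\Pr[Z<r]\Big).$$

Let $\beta=r^{-1/3}$. Since $Z$ has mean $rv$ and variance at most $rv$, we can bound the expression in parentheses as follows.

- If $v\le1-\beta$, Chebyshev's inequality gives $\Pr[Z\ge r]\le v\beta$, so it is at most $1+\beta$.
- If $v\ge1+\beta$, Chebyshev's inequality gives $v\Pr[Z<r]\le v^2/(r(v-1)^2)\le4\beta$, so it is at most $1+4\beta$.
- Otherwise, it is at most $\max\{v,1/v\}\le1/(1-\beta)$.

Thus $M_n\le(1+o(1))\sqrt n$. ∎
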